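# The Cost of the 3KL Mutual Information Estimate on a Machine That Can Take Logarithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The 3KL estimates mutual information by a sum of logarithms of $k$-th nearest-neighbor distances. Its known $\Omega(n\log n)$ lower bound is stated for algebraic computation trees, which cannot evaluate a logarithm and hence cannot output the estimate. We determine the cost of the exact estimate, for bivariate data and fixed $k$, on trees that have $\exp$ and $\ln$ but no rounding. Call sign tests and exponentials *decisions*. Using a theorem of Ax, we show that $w$ decisions can select among at most $2^w$ rational formulas, however many arithmetic operations and logarithms are spent. As a result, the 3KL needs $2n\log_2 n-O(n)$ decisions in the worst case, and a tree of depth $O(n\log n)$ matches this up to $O(n)$. On independent samples from any density, $(2-c_k-o(1))\,n\log_2 n$ decisions are needed, where $c_k\in(0,1/2]$ does not depend on the density. For $k=1$ the factor is $5/3$. The factor $2-c_k$ is optimal for trees that know the density, have unrestricted arithmetic and may err with vanishing probability.

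## 1 INTRODUCTION

**Motivation.** Vollmer, Rutter and Böhm [15] study the complexity of two estimators of Mutual Information (MI). One is the KSG [9]. The other is the 3KL [5], which combines three Kozachenko–Leonenko entropy estimates [8]. For both they give an $\Omega(n\log n)$ bound in the algebraic computation tree model. Their aim is to cover every way of obtaining the value, including formulas that avoid nearest-neighbor search.

For the 3KL, this model leaves a gap. The estimate is locally the logarithm of a rational function, up to constants, so no algebraic computation tree outputs it. The reduction in [15] does apply to algebraic trees that output the product under the logarithm. It does not apply to algorithms that compute with logarithms along the way.

Such algorithms have additional means. Together with $\exp$, they obtain arbitrary powers at constant cost. They also obtain $|x|=\exp(\frac12\ln x^2)$ for $x\ne0$, so a sorting network can sort distinct numbers without any branching. We therefore ask: *what does the 3KL cost on a machine that is able to compute it?*

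**Challenges.** Algebraic lower bounds count connected components [2]. With transcendental operations, this count rests on Khovanskii's bound [10], whose exponent is quadratic in the number of operations. From $n!$ components one then gets only about $\sqrt{n\log n}$ steps, less than the time to read the input. Counting leaves fails as well, since the sorting network above has a single leaf.

A further difficulty arises for random data. The estimate does not reveal the sorted order of either attribute, so we have to find out how much of these orders it does reveal.

**Our Contributions.** All results concern exact values, bivariate samples and constant $k$. The machine has real arithmetic, sign tests, $\exp$ and $\ln$. We write $\lg$ for $\log_2$.

*A counting bound for transcendental computation.* In Section 4 we show that a sign test or an exponential can at most double the number of rational formulas that a computation may produce. Logarithms and arithmetic cannot increase it at all.

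*The worst case, with its leading constant.* The 3KL needs $2n\lg n-O(n)$ decisions, even with randomization. Section 5 gives a computation tree with $2n\lg n+O(n)$ tests, $O(n\log n)$ arithmetic operations and one logarithm. The estimate thus costs as much as sorting both attributes.

*Dynamic data.* The $\Omega(\log n)$ bounds of [15] for updating the 3KL and the KSG hold on this stronger machine, see Section 4.

*Random samples.* No density makes the 3KL easy. Section 6 shows that independent samples need $(2-c_k-o(1))\,n\lg n$ decisions, with $0<c_k\le1/2$ and $c_1=1/3$. The constant is exact if arithmetic is free, the density is known and a vanishing error probability is allowed.

## 2 FUNDAMENTALS

**Estimators.** Let $P$ consist of the points $p_i=(x_i,y_i)$, $1\le i\le n$, given as a vector in $\mathbb R^{2n}$. Distances in the plane use the $L_\infty$-norm. Let $\epsilon_X(i)$, $\epsilon_Y(i)$ and $\epsilon_P(i)$ be the distances from $x_i$, $y_i$ and $p_i$ to their $k$-th nearest neighbors among the $x$-values, the $y$-values and the points. With the digamma function $\psi$,

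$$\widehat{I_{3KL}}(P)=\psi(n)-\psi(k)+\frac1n\ln\Pi(P),\qquad \Pi(P)=\prod_{i=1}^n\frac{\epsilon_X(i)\,\epsilon_Y(i)}{\epsilon_P(i)^2}.\tag{1}$$

For the KSG, take the smallest closed interval centered at $x_i$ that contains the $x$-values of the $k$ nearest neighbors of $p_i$. The *marginal count* $C_x(i)$ is the number of $j\neq i$ with $x_j$ in this interval. With $C_y(i)$ defined likewise,

$$\widehat{I_{KSG}}(P)=\psi(n)+\psi(k)-\frac1k-\frac1n\sum_{i=1}^n\bigl(\psi(C_x(i))+\psi(C_y(i))\bigr).\tag{2}$$

**Machine Model.** An *exp-log tree* is a possibly infinite rooted tree with three kinds of nodes.

- A *computation node* loads an input coordinate or a real constant, or applies one of $+,-,\times,/,\exp,\ln$ to earlier values.
- A *test node* branches on whether an earlier value is negative, zero or positive.
- A *leaf* outputs a tuple of earlier values.

An undefined operation aborts the run. Test nodes and $\exp$ nodes are called *decisions*. A randomized tree is a tree drawn at random, independently of the input.

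For each input size, a real RAM program with $\exp$ and $\ln$ [13] and without rounding unfolds into such a tree. Lower bounds on decisions therefore bound its running time.

**Formulas.** Let $U\subseteq\mathbb R^d$ be open. A map $F:U\to\mathbb R^s$ is *locally rational* if, near each $a\in U$, it agrees with a tuple of rational functions defined at $a$. This tuple is the *formula* of $F$ at $a$.

A sample is in *general position* if the numbers $|x_i-x_j|$ and $|y_i-y_j|$, $i<j$, are all nonzero and distinct. Such samples form an open set of full measure. On this set $\Pi$ is locally rational, with formulas

$$\pm\prod_{i<j}(x_i-x_j)^{a_{ij}}(y_i-y_j)^{b_{ij}},\qquad a_{ij},b_{ij}\in\mathbb Z.\tag{3}$$

By unique factorization, a formula determines its exponents.

Let $G_X$, $G_Y$ and $G_P$ be the undirected graphs on $\{1,\dots,n\}$ that join each index to its $k$-th nearest neighbor in the respective space. The first two have degree at most $2k+1$. The third has degree at most $8k+1$, because a point is among the $k$ nearest neighbors of at most $8k$ others [15, Theorem 5.1].

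## 3 RELATED WORK

**Complexity of MI Estimation.** Evans [5] computes the 3KL in time $O(n\log n)$. The lower bounds in [15] are reductions from element distinctness. They concern the worst case and give no leading constant. Grid-based methods [9] rely on rounding, which lies outside both that model and ours.

**Transcendental Operations.** Grigoriev and Vorobjov [7] study trees with Pfaffian gates, which include $\exp$ and $\ln$. They prove a bound of $\Omega(\sqrt{\log N})$ for membership in a polyhedron with $N$ faces, for sufficiently large $N$.

Shamos and Yuval [14] and Pippenger [12] use analytic continuation to bound the number of non-arithmetic operations needed for an algebraic function. Closest to our work, Grigoriev, Singer and Yao [6] count roots and exponentials while arithmetic and logarithms are free. They characterize the cost of given radical expressions by a Galois group. For rational formulas that group is trivial. The cost we measure is that of *choosing among* many formulas. When only arithmetic is available, this is the classical leaf-counting argument, see, e.g., [11].

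**Tools.** Claim 1 in Appendix A.1 is a form of Risch's structure theorem [16], which we derive from Ax's theorem [1]. Our upper bound combines the nearest-neighbor method of Callahan and Kosaraju [4] with an idea of Buchin and Mulzer [3], namely that presorted points can be decomposed with linearly many tests. The value $c_1=1/3$ reflects the classical frequency of mutual nearest neighbors on the line [17].

## 4 LOWER BOUNDS

We consider the problems of [15], now on exp-log trees.

**Problem 1 (3KL-Estimation).** *Given $P$ with distinct $x$-values and distinct $y$-values, output $\widehat{I_{3KL}}(P)$.*

**Problem 2 (3KL-Update, KSG-Update).** *Starting from the empty set, process insertions and deletions of points. Output the respective estimate after each update that leaves more than $k$ points.*

All our lower bounds rest on the following theorem.

**Theorem 4.1.** *Let $F$ be locally rational on $U$. For every exp-log tree and every $w\ge0$, there is a set $\mathcal R$ of at most $2^w$ formulas with the following property. For almost every $a\in U$, if the tree outputs $F(a)$ after at most $w$ decisions, then the formula of $F$ at $a$ lies in $\mathcal R$.*

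*Proof.* See Appendix A.1. □

The proof follows the polynomial identities that hold, near the input, among the values computed so far. Earlier identities determine how a new logarithm relates to earlier values. For a new exponential they determine this up to one sign.

The sorting network shows that exponentials must be counted. Trigonometric gates cannot be admitted at all, since $\arctan(\tan x)$ has the infinitely many formulas $x-j\pi$.

The theorem is not specific to MI.

**Corollary 4.2.** *In the worst case, a deterministic exp-log tree needs at least $\lg n!$ decisions to output $n$ reals in sorted order, and as many to compute $\sum_{i<j}|x_i-x_j|$.*

*Proof.* Both maps have a different formula on each of the $n!$ open order cells. In the sum, the $r$-th smallest value has coefficient $2r-n-1$. □

A tree for the 3KL yields $\Pi$ with one more exponential, by Equation 1. It therefore suffices to count the formulas of $\Pi$.

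**Theorem 4.3.** *Let $n>2k$. Suppose that, on every input, a randomized exp-log tree solves 3KL-Estimation within $w$ decisions with probability at least $1/2$. Then*
$$w\ \ge\ 2\lg\frac{n!}{(k+1)!}-2\ =\ 2n\lg n-O(n).$$

*Proof.* See Appendix A.2. □

We now turn to dynamic data. The work of a data structure on a fixed pattern of updates unfolds into one tree, whose inputs are the coordinates. The next two bounds apply even if the structure meets its budget and answers the whole sequence correctly only with probability $1/2$. Inserting $n$ points gives the first one.

**Corollary 4.4.** *On exp-log trees, 3KL-Update with up to $n$ points needs $2\lg n-O(1)$ amortized decisions per update.*

A single KSG value depends only on the multiset of marginal counts. It thus has $2^{O(n)}$ formulas, too few for the same deduction. A sequence of values carries more information.

**Theorem 4.5.** *On exp-log trees, KSG-Update with up to $n$ points needs $\Omega(\log n)$ amortized decisions per update.*

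*Proof.* See Appendix A.3. □

## 5 A MATCHING ALGORITHM

**Overview.** We first sort both attributes by merge sort. Each $\epsilon_X(i)$ is then found among the $k$ predecessors and $k$ successors of $x_i$, and likewise for $\epsilon_Y(i)$. Next we compute the joint distances $\epsilon_P(i)$. Finally, we form $\Pi(P)$ and take its logarithm.

**Computational Complexity.** Sorting takes at most $2n\lceil\lg n\rceil$ tests, which already meets the lower bound up to $O(n)$. So the joint distances must be found with linearly many further tests. As usual for computation trees, bookkeeping on indices is encoded in the position in the tree and is not charged.

**Lemma 5.1.** *Given both sorted orders, a tree can compute all $\epsilon_P(i)$ with $O(n)$ tests and arithmetic operations.*

*Proof.* See Appendix A.4. □

**Corollary 5.2.** *The worst-case number of decisions for 3KL-Estimation on exp-log trees is $2n\lg n\pm O(n)$. It is attained by a deterministic tree of depth $O(n\log n)$ that uses one logarithm and no exponential on each path.*

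## 6 RANDOM SAMPLES

The instances behind Theorem 4.3 have exponentially growing gaps. We now consider the inputs that the estimator is designed for, namely independent samples from a density.

Take a unit-rate Poisson process on the line and add a point at $0$. Join every point to its $k$-th nearest neighbor. Let $S$ be the size of the connected component of $0$, and define
$$c_k=\mathbb E[1/S].$$

**Lemma 6.1.** *If $x_1,\dots,x_n$ are drawn independently from any density on $\mathbb R$, the number of components of $G_X$, divided by $n$, tends to $c_k$ in probability. Moreover, $0<c_k\le1/2$ and $c_1=1/3$.*

*Proof.* See Appendix A.5. □

This constant determines the cost of the 3KL. Informally, describing $G_X$ takes $(1-c_k)\,n\lg n$ bits, because the graph does not record the order of its components. Joint neighbors lie at distance about $n^{-1/2}$, and they pin down the position of each component at that resolution. This adds $\frac12\lg n$ bits per component. For both attributes together, the factor is $2(1-c_k)+c_k=2-c_k$.

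**Theorem 6.2.** *Fix $k$, $\eta>0$ and any probability density $f$ on $\mathbb R^2$. Let $P$ consist of $n$ independent samples from $f$.*

1. *The probability that a randomized exp-log tree outputs $\widehat{I_{3KL}}(P)$ within $(2-c_k-\eta)\,n\lg n$ decisions tends to $0$, uniformly over all trees.*
2. *There are deterministic trees, depending on $f$, that make at most $(2-c_k+\eta)\,n\lg n$ decisions and output $\widehat{I_{3KL}}(P)$ with probability tending to $1$.*

*Proof.* See Appendix A.6. □

Part 1 is a bound on running time, and it needs no smoothness or moment assumption. Part 2 shows that its constant cannot be raised by counting decisions. It does not give an efficient algorithm, since we do not bound the arithmetic of these trees.

## 7 CONCLUSIONS

The $n\log n$ barrier for the exact 3KL persists on a machine with logarithms and exponentials. Measured in decisions, the estimate costs two sorts in the worst case. On samples from any density it costs $2-c_k$ sorts, in the sense of Theorem 6.2. The logarithmic update bounds for both estimators persist as well.

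**Future Work.** Our argument needs exact output, because a single formula can approximate many. It also gives no superlinear bound for the static KSG on exp-log trees. The bound of [15] for the KSG on algebraic trees is unaffected, as that estimator needs no logarithm. Finally, we do not know whether the constant $2-c_k$ can be attained with near-linear arithmetic.

## A FORMAL PROOFS

### A.1 Proof of Theorem 4.1

Consider a node $\nu$, and let $z_1,\dots,z_t$ be the values computed before it. Let $D_\nu$ be the set of inputs on which these $t$ operations are defined, regardless of the tests. This set is open, and the $z_i$ are real analytic on it.

For $a\in D_\nu$, let $K$ be the field generated over $\mathbb R$ by the germs at $a$ of the coordinates $X_1,\dots,X_d$ and of $z_1,\dots,z_t$. It is a subfield of the fraction field of the convergent real power series at $a$. By induction on $t$, it is closed under the partial derivatives $\partial_i$. Its constants are $\mathbb R$, so its only roots of unity are $\pm1$.

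The *type* of $a$ at $\nu$ is the ideal of all $Q\in\mathbb R[X_1,\dots,X_d,Z_1,\dots,Z_t]$ such that $Q(X,z(X))$ vanishes identically near $a$. If two inputs have the same type, their fields are isomorphic over $\mathbb R$ by the map that matches the generators. We identify these fields.

Every $\exp$ or $\ln$ node gives a pair $(u,v)$ with $v=e^u$. The new value is $v$ at an $\exp$ node and $u$ at a $\ln$ node. We use the following result.

**Ax's Theorem** [1, Theorem 3]. *Let a field of characteristic zero carry derivations $\partial_1,\dots,\partial_d$ with common field of constants $C$. Let $u_j$ and $v_j\neq0$, $1\le j\le\rho$, satisfy $\partial_iv_j=v_j\,\partial_iu_j$ for all $i,j$. If the $u_j$ are $\mathbb Q$-linearly independent modulo $C$, then*
$$\operatorname{trdeg}_C C(u_1,v_1,\dots,u_\rho,v_\rho)\ \ge\ \rho+\operatorname{rank}(\partial_iu_j).$$

**Claim 1.** *Let $(u_j,v_j)$ be the pairs before $\nu$. Let $\rho$ be the dimension of the $\mathbb Q$-span of the germs $u_j$ modulo $\mathbb R$. Then $\operatorname{trdeg}_{\mathbb R}K=d+\rho$.*

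*Subproof.* Start from $\mathbb R(X_1,\dots,X_d)$. Only $\exp$ and $\ln$ nodes enlarge the field, each by one generator. Suppose that a new pair $(u,v)$ does not increase $\rho$. Then there are integers $N\ge1$ and $n_j$, and a real $c$, such that near $a$

$$Nu=c+\sum_jn_ju_j,\qquad\text{or equivalently}\qquad v^N=e^c\prod_jv_j^{n_j}.\tag{4}$$

Here $j$ ranges over the earlier pairs. The new generator is then algebraic over the earlier field. This proves the upper bound.

For the lower bound, choose $\rho$ pairs whose $u_j$ are independent modulo $\mathbb R$. Let $K_0$ be the field they generate over $\mathbb R$, and let $r$ be the rank of their matrix $(\partial_iu_j)$. Ax's theorem gives $\operatorname{trdeg}_{\mathbb R}K_0\ge\rho+r$.

There are $d-r$ linearly independent derivations $\sum_i\lambda_i\partial_i$ of $K$, with $\lambda_i\in K$, that annihilate the chosen $u_j$. They also annihilate the chosen $v_j$, and hence $K_0$. Thus $\operatorname{trdeg}_{K_0}K\ge d-r$. Adding the two bounds proves the claim. ∎

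In particular, the value of an $\exp$ or $\ln$ node is algebraic over the earlier field if and only if a relation (4) holds.

**Claim 2.** *Given the type before a computation node, at most two types are possible after it if it is an $\exp$ node. Otherwise at most one is possible.*

*Subproof.* Let $\theta$ be the new value and $K$ the field before the node. The new type is determined by the old type together with the minimal polynomial of $\theta$ over $K$, or the fact that $\theta$ is transcendental. For loads and arithmetic, $\theta$ is a fixed element of $K$.

At an $\exp$ node, the first form of (4) involves only elements of $K$. At a $\ln$ node, the second form does. In both cases, the old type determines which tuples $(N,(n_j),c)$ satisfy (4). If there is none, $\theta$ is transcendental for all inputs of this type, and we are done. Otherwise we fix one tuple for the type.

At a $\ln$ node, $\theta=(c+\sum_j n_ju_j)/N$ is then a fixed element of $K$.

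At an $\exp$ node, $\theta^N=h$ for a fixed nonzero $h\in K$. We apply a standard argument for real radicals. Let $r$ be the smallest positive divisor of $N$ such that $h=b^{N/r}$ for some $b\in K$, and fix such a $b$. Then $\theta^r/b$ is a root of unity in $K(\theta)$, so $\theta^r=\pm b$.

Let $s$ be the degree of $\theta$ over $K$. Each conjugate of $\theta$ is $\theta$ times a root of unity. So the norm of $\theta$ is $\zeta\theta^s\in K$ for a root of unity $\zeta$. Since $\zeta\in K(\theta)$, we have $\zeta=\pm1$ and $\theta^s\in K$. With $g=\gcd(s,N)$, it follows that $\theta^g\in K$ and $h=(\theta^g)^{N/g}$. The choice of $r$ gives $s\ge g\ge r$. Hence the minimal polynomial is $Z^r-b$ or $Z^r+b$. ∎

We now discard a null set of inputs. Consider the tested value at each test node $\nu$, as a function on $D_\nu$. At each leaf $\nu$, consider the differences between the outputs and the components of $F$, as functions on $D_\nu\cap U$. These are countably many analytic functions. We discard every input at which one of them vanishes without vanishing identically nearby.

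For the remaining inputs, the *state* of a run is its current node together with its type. A test does not change the type, and the type tells whether the tested value is zero. So a state at a test node has at most two successors. By Claim 2, the same holds at an $\exp$ node, and every other state has at most one successor. Runs with at most $w$ decisions therefore end in at most $2^w$ states.

Suppose two inputs end in the same state and both receive the correct output. Let $A/B$ and $A'/B'$ be their formulas for some output $z_i$. Both $BZ_i-A$ and $B'Z_i-A'$ lie in the common type, and hence so does $AB'-A'B$. This is a polynomial in $X$ alone that vanishes on an open set, so it is zero. Each final state thus accounts for at most one formula. □

### A.2 Proof of Theorem 4.3

For permutations $\pi,\pi'$ of $\{1,\dots,n\}$, let $x_i=3^{n+\pi(i)}$ and $y_i=3^{\pi'(i)}$. This sample is in general position. Every $x$-distance exceeds every $y$-distance, so $\epsilon_P=\epsilon_X$. Near the sample we thus have $\Pi=\prod_i\epsilon_Y(i)/\epsilon_X(i)$, and the formula determines both $G_X$ and $G_Y$.

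In either attribute, each value is closer to all smaller values than to any larger one. So the $k$-th neighbor of rank $r$ has rank $r-k$ if $r>k$, and rank $k+1$ otherwise. The resulting graph on ranks consists of $k+1$ paths glued at rank $k+1$. For $k=1$ it is a path. For $k\ge2$ the gluing vertex is the only one of degree above two. In both cases there are at most $(k+1)!$ automorphisms.

Varying $\pi$ and $\pi'$ therefore yields $N\ge(n!/(k+1)!)^2$ different formulas. Choose one of them uniformly, and then choose a uniform input from a small ball on which it holds.

Fix the random choices of the algorithm, and append the computation of $\Pi$ at each leaf. By Theorem 4.1, the resulting tree is correct within $w+1$ decisions with probability at most $2^{w+1}/N$. Averaging over the random choices gives $2^{w+1}/N\ge1/2$. □

### A.3 Proof of Theorem 4.5

Below, "near" means at distance less than $1/100$, and coordinates are chosen distinct. First insert $m$ fixed groups. Group $j$ consists of a *center* near $(0,10mj)$ and $k$ points near $(j,10mj)$.

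Then perform $m$ rounds. Each round chooses $r\in\{1,\dots,m\}$, inserts $k+1$ *probes* near $(\frac12-r,0)$, records the estimate, and deletes the probes.

When the estimate is recorded, the $k$ nearest neighbors of each point are the other members of its group, where the probes form one group. All $y$-counts equal $k$, and so do the $x$-counts of the probes. The $x$-interval of center $j$ has its left end within $3/100$ of $-j$. It therefore contains all probes if $j\ge r$, and none otherwise. The $x$-intervals of the other points of group $j$ begin at the $x$-value of their center and contain no probe.

Let $C_j$ be the $x$-count of center $j$ without probes, and let $n=(k+1)(m+1)$. By Equation 2, the recorded value is a constant minus
$$\frac1n\sum_{j\ge r}\bigl(\psi(C_j+k+1)-\psi(C_j)\bigr).$$
It depends only on $r$ and is strictly increasing in $r$.

As a function of the probe coordinates, the vector of recorded values thus has $m^m$ different constant formulas, each on an open set. Averaging as in Appendix A.2 shows that $m\lg m-1$ decisions are needed. The sequence has $3(k+1)m$ updates. □

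### A.4 Proof of Lemma 5.1

We build the *split tree* by recursively halving the longer side of the bounding box of the current set. Both orders of every subset are known, so choosing the side takes one test. We locate the midpoint in the relevant order by doubling search from both ends. If the parts have sizes $n_1$ and $n_2$, this takes $O(1+\log\min(n_1,n_2))$ operations. These costs sum to $O(n)$ over any binary tree with $n$ leaves.

Given the split tree, Callahan and Kosaraju [4] compute a well-separated pair decomposition with $O(n)$ operations, for any constant separation. Their separation test is a fixed semialgebraic condition and needs $O(1)$ sign tests. By equivalence of norms, we obtain $O(n)$ pairs $\{A,B\}$ of disjoint tree nodes with two properties:

- Any two distinct points lie on opposite sides of exactly one pair.
- $\operatorname{dist}(A,B)\ge2\max(\operatorname{diam}A,\operatorname{diam}B)$.

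We pass lists of points down the tree. The list of a node $B$ consists of the points kept at its parent and the points of every $A$ with $|A|\le k$ that is paired with $B$. All of these lie outside $B$, at distance at least $2\operatorname{diam}B$.

Fix $b\in B$. Divide the plane around $b$ into 32 cones, according to the dominant coordinate, its sign, and eight slope intervals of length $1/4$ covering $[-1,1]$. In each cone, keep only the $k$ listed points closest to $b$. The total work over all nodes is $O(n)$.

Suppose $p$ is dropped and $p'$ is kept in the same cone. Up to symmetry, $p-b=(t,\mu t)$ and $p'-b=(t',\mu't')$ with $0<t'\le t$, $|\mu|\le1$ and $|\mu-\mu'|\le1/4$. Then
$$\|p-p'\|\ \le\ t-\tfrac34t'\ <\ t-\operatorname{diam}B\ \le\ \operatorname{dist}(p,B).$$
So $k$ points are strictly closer to $p$ than every point of $B$.

Now let $q\ne p_i$ satisfy $\|p_i-q\|\le\epsilon_P(i)$. Fewer than $k$ other points are strictly closer to $p_i$ than $q$ is. Hence the pair with $p_i\in A$ and $q\in B$ has $|A|\le k$, and $p_i$ enters the list of $B$. For the same reason, $p_i$ is never dropped on the way to the leaf $q$.

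Therefore $\epsilon_P(i)$ is the $k$-th smallest distance from $p_i$ to a leaf that keeps it. The leaves keep at most $32kn$ entries in total, so these selections cost $O(n)$. □

### A.5 Proof of Lemma 6.1

Let $S_i$ be the size of the component of $i$ in $G_X$. The number of components is $\sum_i1/S_i$.

Write $x_i=q(u_i)$, where the $u_i$ are uniform on $(0,1)$ and $q$ is the quantile function of the distribution function $H$. For almost every $u$, the monotone function $q$ is differentiable at $u$. Since $q(u_1)$ has a density, $H$ is also differentiable at $q(u)$ for almost every $u$. From $H(q(u))=u$ we get $0<q'(u)<\infty$.

Fix such a $u$ and an integer $L$, and condition on $u_1=u$. Consider the $k(L+2)$ closest values on each side of $u$. Their offsets $n(u_j-u)$ converge in law to those of a unit-rate Poisson process. The same then holds for $n(x_j-x_1)/q'(u)$.

Edges join values at most $k$ ranks apart, so these offsets determine $\min(S_1,L)$. This quantity is scale invariant and locally constant at almost every configuration. Hence the conditional expectation of $1/\min(S_1,L)$ tends to $\mathbb E[1/\min(S,L)]$. Truncating at $L$ changes a reciprocal by at most $1/L$. Integrating over $u$ and letting $L\to\infty$ gives $\mathbb E[1/S_1]\to c_k$.

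Replacing one sample changes $O(k)$ edges, and so changes the number of components by $O(k)$. By the Efron–Stein inequality, this number has variance $O(n)$. Convergence in probability follows.

Since $S\ge2$, we have $c_k\le1/2$. With positive probability, $0$ lies in a tight group of $k+1$ points far from all others, so $c_k>0$. For $k=1$, each component contains exactly one pair of mutual nearest neighbors. Except at the two ends, these pairs are the gaps that are shorter than both adjacent gaps. The gaps of a uniform sample are exchangeable, so $c_1=1/3$. □

### A.6 Proof of Theorem 6.2

Fix $\delta\in(0,1)$. Constants in $O(\delta)$ and $O(\delta n)$ depend only on $k$. All other constants, including $C$, may also depend on $f$ and $\delta$. We write $\kappa(E)$ for the number of components of a graph with edge set $E$ on all $n$ indices.

Choose $M\ge1$ such that $W=\{p\in[-M,M]^2:f(p)\le M\}$ has probability above $1-\delta$. Call $i$ *good* if $p_i\in W$. Let $\lambda$ be a large integer, chosen below. An edge of $G_X$ or $G_Y$ is *short* if its ends are good and differ by at most $\lambda/n$ in that attribute. An edge of $G_P$ is *short* if its ends are good and have distance at most $\lambda/\sqrt n$.

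The *support* of a formula (3) is the set of pairs $\{i,j\}$ with $(a_{ij},b_{ij})\ne(0,0)$. It is contained in $G_X\cup G_Y\cup G_P$, so it has at most $3n$ elements. An edge of this union can be missing from the support only if it lies in $G_P\cap(G_X\cup G_Y)$. Let $E_X,E_Y,E_P$ be the short edges of $G_X,G_Y,G_P$ that lie in the support.

**Claim 3.** *For suitable $\lambda$, the following hold with probability $1-o(1)$.*

- (a) *All but $O(\delta n)$ edges of $G_X,G_Y,G_P$ lie in $E_X,E_Y,E_P$, respectively.*
- (b) *Each of $\kappa(G_X),\kappa(G_Y),\kappa(E_X),\kappa(E_Y)$ is $(c_k\pm O(\delta))n$.*
- (c) *$\kappa(E_X\cup E_P)$ and $\kappa(E_Y\cup E_P)$ are $O(\delta n)$.*
- (d) *At most $n\ln n$ ordered pairs of distinct good points have distance at most $(\lambda+1)/\sqrt n$.*

*Subproof.* (a) With probability $1-o(1)$, at most $\delta n$ indices are not good. They meet $O(\delta n)$ edges.

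Divide $[-M,M]$ into $\lceil2Mn/\lambda\rceil$ cells of length at most $\lambda/n$. A good $i$ with $\epsilon_X(i)>\lambda/n$ lies in a cell with at most $k$ values. So there are at most $k\lceil2Mn/\lambda\rceil$ such indices, and likewise for $y$. In the same way, at most $k\lceil2M\sqrt n/\lambda\rceil^2$ good indices have $\epsilon_P(i)>\lambda/\sqrt n$. We choose $\lambda$ so that these numbers are at most $\delta n$ for large $n$.

It remains to count edges that are short both in $G_P$ and in $G_X$ or $G_Y$. Since $f\le M$ on $W$, their expected number is $O(n^2\cdot n^{-1}\cdot n^{-1/2})=O(\sqrt n)$. Markov's inequality completes (a).

(b) This follows from (a) and Lemma 6.1, applied to the two marginal densities.

(c) We treat $E_X\cup E_P$. At most $\delta n$ components have more than $1/\delta$ vertices. By (a), only $O(\delta n)$ components contain a vertex that is isolated in $E_X$ or in $E_P$.

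Consider any other component, with $s\le1/\delta$ vertices. It splits into at most $s/2$ components of $E_X$, and also into at most $s/2$ components of $E_P$. Form a bipartite multigraph on these parts, where each vertex contributes an edge between the two parts containing it. It has $s$ edges and at most $s$ nodes, so it contains a cycle, possibly of length two.

The cycle gives distinct good points $q_1,\dots,q_{2t}$ with $2t\le1/\delta$ and the following properties, where indices are taken modulo $2t$:

- $q_{2j-1}$ and $q_{2j}$ have distance $O(n^{-1/2})$.
- $q_{2j}$ and $q_{2j+1}$ have $x$-distance $O(1/n)$.

For a fixed tuple of indices, the admissible $y$-values have volume $O(n^{-t/2})$. For the $x$-values, drop one constraint of the first kind to obtain a path. This gives volume $O(n^{-t-(t-1)/2})$. The density is at most $M^{2t}$, and there are at most $n^{2t}$ tuples. So the expected number of such tuples, summed over $t$, is $O(\sqrt n)$. Markov's inequality completes (c).

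(d) The expected number of these pairs is $O(n)$. ∎

Call a sample in general position *typical* if it satisfies (a)–(d).

**Claim 4.** *For every formula $\Phi$, the probability that $P$ is typical and has formula $\Phi$ is at most $C^n\,n^{-(2-c_k-O(\delta))n}$.*

*Subproof.* We take a union bound over the set of good indices and over $E_X,E_Y,E_P$. The edge sets are subsets of the support of $\Phi$, so there are at most $2^n\cdot8^{3n}$ choices. Fix a choice that occurs for some typical sample.

Put $\alpha=\kappa(E_X)$ and $\beta=\kappa(E_X\cup E_P)$. Take a spanning forest of $E_X$, which has $n-\alpha$ edges. Extend it by $\alpha-\beta$ edges of $E_P$ to a spanning forest of the union. Indices that are not good are isolated in this forest.

Use the values at the roots and the differences along the forest edges as coordinates. This change of variables has determinant $\pm1$. The admissible $x$-values of the good indices therefore have volume at most
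$$(2M)^n\Bigl(\frac{2\lambda}{n}\Bigr)^{n-\alpha}\Bigl(\frac{2\lambda}{\sqrt n}\Bigr)^{\alpha-\beta}\ \le\ (4M\lambda)^n\,n^{-(n-\alpha/2-\beta/2)}.$$
By (b) and (c), we have $n-\alpha/2-\beta/2\ge(1-c_k/2-O(\delta))n$.

The same bound holds for the $y$-values. The good points have joint density at most $M^n$, and the other points contribute a factor of at most one. Multiplying these bounds proves the claim. ∎

For Part 1, fix the random choices of the tree and let $w=(2-c_k-\eta)\,n\lg n$. By Theorem 4.1, applied to $\Pi$, almost all inputs on which the tree succeeds have their formula in a set of size at most $2^{w+1}$. By Claims 3 and 4, the success probability is at most
$$o(1)+2\,C^n\,n^{-(\eta-O(\delta))n}.$$
For small enough $\delta$, this tends to $0$. The bound does not depend on the tree, so it also holds for randomized trees.

**Claim 5.** *For large $n$, typical samples have at most $n^{(2-c_k+O(\delta))n}$ different formulas.*

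*Subproof.* We describe the formula in four steps.

First, we specify $G_X$. Suppose it has $\alpha$ components. List the indices component by component, each component in increasing order of $x$. Every index is then at most $k$ positions away from its $k$-th neighbor. The list and these $n$ offsets determine the graph. Each graph has at least $\alpha!$ such lists, so there are at most $(2k)^nn!/\alpha!\le(2k)^nn^{n-\alpha}$ graphs with $\alpha$ components. By (b), $G_X$ and $G_Y$ together have at most $n^{(2-2c_k+O(\delta))n}$ possibilities.

Second, we specify the good set, $E_X$ and $E_Y$, with $C^n$ possibilities. We also specify the *cell* $(\lfloor\sqrt n\,x_i\rfloor,\lfloor\sqrt n\,y_i\rfloor)$ of each good index. In each component of $E_X$, the first cell coordinate has $O(\sqrt n)$ possibilities at one vertex. Along a spanning tree, it has at most three at each further vertex. The same holds for the second coordinate and $E_Y$. By (b), this step has at most $n^{(c_k+O(\delta))n}$ possibilities.

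Third, we specify $G_P$. For good $i$, let $N_i$ count the good indices, including $i$, whose cell differs from that of $i$ by at most $\lambda$ in each coordinate. Put $N_i=1$ otherwise. Given the cells, $E_P$ has at most $\prod_iN_i$ possibilities, since each index names either its neighbor along an edge of $E_P$ or itself. By (d) and the inequality of arithmetic and geometric means, this product is at most $(1+\ln n)^n$. By (a), the remaining edges of $G_P$ have $n^{O(\delta n)}$ possibilities.

Fourth, we specify which incident edge leads to the $k$-th neighbor, for each index in each graph. We also specify which attribute attains each $\epsilon_P(i)$, and the overall sign in (3). As degrees are bounded, there are $C^n$ possibilities.

These data determine the formula, and the product of the four counts gives the claim. ∎

For Part 2, choose $\delta$ so small that the formulas of typical samples can be numbered with $w\le(2-c_k+\eta)\,n\lg n$ bits for large $n$. Each bit splits the typical samples into two Borel sets. By inner regularity, these contain compact subsets that together miss typical samples of probability at most $1/(nw)$. By the Stone–Weierstrass theorem, some polynomial is positive on one of the two compact sets and negative on the other.

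The tree tests these $w$ polynomials, evaluates the formula with the resulting number, and applies Equation 1. It fails with probability at most $o(1)+1/n$. □
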